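# Optimal Oracle Inequalities for Ill-posed Linear Models from Prediction Risk Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the linear model $Y=X\beta+\sigma\xi$ with Gaussian noise and an arbitrary spectrum of $X^\top X$. We construct an estimate by exponential weighting of the unbiased estimate of the *prediction* risk, running from high frequencies to low ones. This single estimate satisfies point-wise oracle inequalities with leading constant one in the prediction norm, in the estimation norm, and in all intermediate norms. For every spectrum and each of these norms, we give a necessary and sufficient condition for attaining asymptotically the risk of the best monotone spectral regularization. For regular spectra we find the exact order of the smallest possible remainder term. If the eigenvalues decay as $k^{-\alpha}$ and $\sigma^2R$ is the oracle risk, this order is $\sigma^2R^{(3\alpha+1)/(3\alpha+3)}$ for $\alpha<1$ and $\sigma^2R^{2\alpha/(2\alpha+1)}(\log R)^{(\alpha+1)/(2\alpha+1)}$ for $\alpha\ge1$.

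**Keywords:** ill-posed linear model, spectral regularization, exponential weighting, sharp oracle inequality, minimax regret.

**2020 Mathematics Subject Classification:** Primary 62C20; secondary 62G05, 62J05, 65J20.

## 1 Introduction and main results

Suppose that a vector $\beta\in\mathbb R^p$ is observed through
$$Y=X\beta+\sigma\xi,\qquad \xi\sim N(0,I_n),\tag{1.1}$$
where the matrix $X$, of rank $p$, and the noise level $\sigma$ are known. Let $\lambda(1)\ge\lambda(2)\ge\dots$ and $e_1,e_2,\dots$ be the eigenvalues and eigenvectors of $X^\top X$. No constant below depends on $p$, so we regard $\lambda$ as an infinite positive sequence whose first $p$ terms enter the model. With $\beta(k)=\langle\beta,e_k\rangle$, a sufficient statistic is
$$Z(k)=\frac{\langle Y,Xe_k\rangle}{\sqrt{\lambda(k)}}=\sqrt{\lambda(k)}\beta(k)+\sigma\xi'(k),\qquad \xi'\sim N(0,I_p).$$

A *filter* $h\in[0,1]^p$ defines the estimate $\hat\beta^h=\sum_k h(k)Z(k)\lambda^{-1/2}(k)e_k$. We call $h$ *monotone* if it is nonincreasing. The spectral cut-off $\chi_m(k)=\mathbf 1\{k\le m\}$ is monotone, and so are the Tikhonov, Landweber and Pinsker filters.

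Put $a(k)=\lambda(1)/\lambda(k)$. A *weight* is a nondecreasing sequence $w$ with $1\le w(k)\le a(k)$. It defines the norm
$$\|v\|_w^2=\sum_{k=1}^p w(k)\lambda(k)\langle v,e_k\rangle^2 .$$
The weight $w\equiv1$ gives the prediction loss $\|Xv\|^2$, the weight $w=a$ gives the estimation loss $\lambda(1)\|v\|^2$, and the weights $a^s$, $0<s<1$, give the Hilbert scale between them. The risk of a filter and the monotone oracle risk are
$$R_w(\beta,h)=\sum_{k=1}^p w(k)\big\{[1-h(k)]^2\lambda(k)\beta^2(k)+\sigma^2h^2(k)\big\},\qquad R_w^*(\beta)=\min_{h\ \rm monotone}R_w(\beta,h).$$

For the prediction loss, adaptation within an ordered family of filters is well understood. Selection by Mallows' criterion gives a remainder of the order of the square root of the oracle risk [16]. Exponential weighting [17] makes the remainder logarithmic [10], and $Q$-aggregation makes it bounded [2]. Against all monotone filters, [3] gives a remainder of order $\sigma^2\sqrt p$ when the signal energy is $O(\sigma^2p)$.

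For the estimation loss, the benchmark is the following inequality (see [5] and [9, Theorem 2]).

**Theorem 1** *Let $\lambda(k)=k^{-\alpha}$ and $R_\circ(\beta)=\min_{m\ge1}R_a(\beta,\chi_m)$. If $\tilde m$ minimizes the unbiased estimate of the estimation risk, then*
$$\mathbf E\|\hat\beta^{\chi_{\tilde m}}-\beta\|^2\le R_\circ(\beta)+C(\alpha)\sigma^2\big[R_\circ(\beta)/\sigma^2\big]^{(2\alpha+1)/(2\alpha+2)}.\tag{1.2}$$

General finite families of filters are treated in [6]. The risk hull penalties of [5, 13] stabilize the selection and extend to general spectra, but for polynomial spectra they are of order $\sigma^2m^{\alpha+1/2}\sqrt{\log m}$ and do not lower the exponent in (1.2). The blockwise Stein rule of [7] attains $(1+o(1))R_a^*(\beta)$ for polynomial spectra. Exponential weighting, as analysed in [11], needs a temperature proportional to the largest variance in a group of coordinates, and was applied there to mildly ill-posed models. The aggregation method of [1] covers severely ill-posed models, with a penalty of the order of the whole variance times a logarithm.

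Chernousova and Golubev [9] observed that the cut-off selected by the *prediction* risk estimate behaves better than $\tilde m$ in simulations, and proved that it is rate optimal over ellipsoids in the estimation norm. Li and Werner [18] extended this to general ordered filters. These results lose a constant factor, and they do not compare the risk with the estimation oracle at the given $\beta$. It is stressed in [9] that such a point-wise inequality is not available for this rule.

This leaves two questions. Can prediction risk estimates yield a point-wise oracle inequality in the estimation norm? And what is the smallest remainder that any method can have in such an inequality? We answer both.

Mallows' criterion for $\hat\beta^h$ equals, up to an additive term free of $h$, the sum $\sum_k u_k(h(k))$, where
$$u_k(x)=(1-x)^2Z^2(k)+\sigma^2(2x-1).$$
We use its terms one at a time, starting from the highest frequency. Put
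$$\eta_k=\frac1{(k+1)^2a(k)},\qquad L(k)=\log\big[6(k+1)^3a(k)\big],\qquad M_k=2^{\lceil\log_2k\rceil}.$$
Let $q_k$ be a probability distribution on a countable set of filters which gives mass at least $1/(4k)$ to each constant filter $h\equiv i/M_k$, $i=0,\dots,M_k$. Let $\pi_{p+1}$ be the unit mass at the zero filter. For $k=p,\dots,1$ define the distributions $\nu_k,\pi_k$ and the number $\bar h(k)$ by
$$\nu_k=(1-\eta_k)\pi_{k+1}+\eta_kq_k,\qquad \pi_k(h)\propto\nu_k(h)\exp\Big[-\frac{u_k(h(k))}{8\sigma^2}\Big],\qquad \bar h(k)=\sum_h\pi_k(h)h(k).\tag{1.3}$$
Our estimate is $\bar\beta=\hat\beta^{\bar h}$. It does not depend on $w$, and the eigenvalues enter the filter only through $\eta_k$. If $q_k$ is uniform on the constants $i/M_k$, then $\bar h$ is computed in $O(p^2)$ operations.

**Theorem 2** *For any spectrum, any weight $w$, any $\beta$ and any filter $h$, with the convention $h(p+1)=0$,*
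$$\mathbf E\|\bar\beta-\beta\|_w^2\le R_w(\beta,h)+8\sigma^2\sum_{k:\,h(k)\ne h(k+1)}w(k)L(k)+6\sigma^2.\tag{1.4}$$
*In particular,*
$$\mathbf E\|\bar\beta-\beta\|_w^2\le\min_{m\ge1}\big\{R_w(\beta,\chi_m)+8\sigma^2w(m)L(m)\big\}+6\sigma^2.\tag{1.5}$$
*Conversely, for any $w$ and $1\le m<p$, no estimate has risk at most $R_w(\beta,\chi_j)+\sigma^2w(j)/100$ for all $\beta$ and both $j=m,m+1$.*

Thus, for every spectrum, not knowing the best cut-off costs the variance of one coefficient, up to the factor $L(m)$. For $\lambda(k)=k^{-\alpha}$, the exponent $(2\alpha+1)/(2\alpha+2)$ in (1.2) drops to $\alpha/(\alpha+1)$, with an additional logarithm.

Next we compete with all monotone filters at once. Put
$$A(k)=\sum_{i\le k}w(i),\qquad P(t)=\max\{w(k)L(k):A(k)\le t\},\qquad\max\emptyset=0.$$
Call a family of estimates, one for each $p$, *stable* if $\mathbf E_{\beta=0}\|\hat\beta\|_a^2\le B\sigma^2$. Call it *efficient for $w$* if for every $\epsilon>0$
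$$\mathbf E\|\hat\beta-\beta\|_w^2\le(1+\epsilon)R_w^*(\beta)+C_\epsilon\sigma^2\quad\text{for all }\beta.$$
Here $B$ and $C_\epsilon$ must not depend on $p$. Efficiency for $w=a$ implies stability, and $\bar\beta$ is stable by (1.4).

**Theorem 3** *For any spectrum, any weight $w$, any $\beta$ and any integer $N\ge2$,*
$$\mathbf E\|\bar\beta-\beta\|_w^2\le\Big(1+\frac{23}{N^2}\Big)R_w^*(\beta)+8\sigma^2\sum_{j=1}^{N-1}P\Big(\frac{N^2R_w^*(\beta)}{j^2\sigma^2}\Big)+6\sigma^2.\tag{1.6}$$
*A stable estimate that is efficient for $w$ exists if and only if*
$$w(k)\log[ka(k)]=o\big(A(k)\big),\qquad k\to\infty,\tag{1.7}$$
*and in that case $\bar\beta$ is such an estimate.*

So $\bar\beta$ is efficient in every norm in which some stable estimate, even one designed for that norm, is efficient.

Our main result gives the exact order of the remainder. For $t\ge1$ put $\omega(t)=\max\{w(k):A(k)\le t\}$. We call $w$ *regular* with constant $K\ge2$ if

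* $\omega(2t)\le K\omega(t)$ for all $t\ge1$;
* either $\omega(Kt)\ge2\omega(t)$ for all $t\ge1$, or $\omega\le K$;
* $a(k)\le[2A(k)]^K$ for all $k$ (this is automatic for $w=a$).

For $R\ge1$ define
$$\Psi_w(R)=\inf_{t\ge2R}\bigg\{\frac{R^2}{t}+\omega(t)\log t+\Big[R^2\int_R^t\frac{\omega^2(x)}{x^2}\,dx\Big]^{1/3}\bigg\}.\tag{1.8}$$

**Theorem 4** *There is a choice of the distributions $q_k$, independent of $\lambda$ and $w$, such that the following holds for every regular weight.*

*(i) For all $R\ge1$ and all $\beta$ with $R_w^*(\beta)\le\sigma^2R$,*
$$\mathbf E\|\bar\beta-\beta\|_w^2\le R_w^*(\beta)+C(K)\sigma^2\Psi_w(R).$$

*(ii) Let $R\ge R_0(K,B)$ and $p\ge2R^2$. Any estimate with $\mathbf E_{\beta=0}\|\hat\beta\|_w^2\le B\sigma^2$ satisfies*
$$\sup_{\beta:\,R_w^*(\beta)\le\sigma^2R}\Big\{\mathbf E\|\hat\beta-\beta\|_w^2-R_w^*(\beta)\Big\}\ge c(K)\sigma^2\Psi_w(R),\qquad c(K)>0.$$

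The estimate in (ii) may depend on $w$ and $R$. The condition at $\beta=0$ follows from any oracle inequality whose remainder depends only on the oracle risk. Hence $\Psi_w$ is the order of the smallest possible remainder, and one estimate attains it for all regular weights.

**Remark.** Recursion (1.3) combines the Leung–Barron calculation [17] (see [11] for general filters) with the fixed share update of Herbster and Warmuth [14]. That this update tolerates monotone weights on the losses is known in sequential prediction [8]. What matters here is the direction of the recursion: it lets the temperature $8\sigma^2$ of the prediction problem serve all the stronger norms. The distributions $q_k$ in Theorem 4 are built from bracketing nets, and we do not claim that they lead to a fast algorithm. We also make no claim about the optimal remainder for irregular weights.

## 2 Examples

Take $\lambda(1)=1$ and $w=a$. If $\lambda(k)\asymp k^{-\alpha}$, then $\omega(t)\asymp t^{\alpha/(\alpha+1)}$. If $\lambda(k)\asymp\exp(-bk^\gamma)$ with $0<\gamma\le1$, then $A(k)\asymp k^{1-\gamma}a(k)$ and $\omega(t)\asymp t(\log 2t)^{1-1/\gamma}$. All these weights are regular. The integral term in (1.8) dominates when $\alpha<1$, and the first two terms dominate otherwise. This gives the following orders.

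| $\lambda(k)$ | optimal remainder $\Psi_a(R)$ |
|---|---|
| $k^{-\alpha}$, $0\le\alpha<1$ | $R^{(3\alpha+1)/(3\alpha+3)}$ |
| $k^{-\alpha}$, $\alpha\ge1$ | $R^{2\alpha/(2\alpha+1)}(\log R)^{(\alpha+1)/(2\alpha+1)}$ |
| $\exp(-bk^\gamma)$, $0<\gamma\le1/2$ | $R(\log R)^{1-1/(2\gamma)}$ |
| $\exp(-bk^\gamma)$, $1/2\le\gamma\le1$ | $R(\log R)^{2-1/\gamma}$ |

For $\alpha<1$ the remainder is the cost of learning the shape of the filter. For $\alpha\ge1$ it is the cost of missing a weak signal spread over high frequencies. When $\alpha>1$, and in the last two rows, the sum in (1.6) is of the order of its first term. In these cases the $O(p^2)$ version of $\bar\beta$ is already optimal. A logarithmic loss for exponential spectra was found earlier, in a minimax setting, in [19].

For numerical differentiation, $\alpha=2$, the exponent in (1.2) is $5/6$. The estimate $\bar\beta$ has exponent $2/3$ against the same oracle and the optimal exponent $4/5$ against the monotone oracle.

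For a polynomial spectrum, the weights $a^s$, $0\le s\le1$, are all regular, and the table applies with $s\alpha$ in place of $\alpha$. In particular, the estimate of Theorem 4 simultaneously has the optimal prediction remainder $\sigma^2R^{1/3}$.

For $\lambda(k)\asymp\exp(-bk^\gamma)$, condition (1.7) shows that efficient estimation is possible exactly when $\gamma<1/2$. Efficient prediction is compatible with stability exactly when $\gamma<1$.

## 3 Proofs

By scaling we take $\sigma=1$. Put $\theta(k)=\sqrt{\lambda(k)}\beta(k)$ and $|v|_w^2=\sum_kw(k)v^2(k)$, so that $Z=\theta+\xi'$ and the loss is $|\hat\theta-\theta|_w^2$. By sufficiency and convexity, it is enough to consider estimates that are functions of $Z$. We write $r(h)=R_w(\beta,h)$, $r^*=r^*(\theta)=R_w^*(\beta)$ and $\mu(k)=1+\theta^2(k)$.

### 3.1 Auxiliary facts

The first lemma concerns a single coordinate.

**Lemma 1** *For every $k$,*
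$$\mathbf E[\bar h(k)Z(k)-\theta(k)]^2\le\mathbf E\sum_h\pi_k(h)u_k(h(k)).$$

*Proof.* The distribution $\nu_k$ depends only on $Z(k+1),\dots,Z(p)$, and we condition on these variables. Write $z=Z(k)$ and $g=1-h(k)$. Means (denoted by bars), variances and covariances below are taken under $\pi_k$. Differentiating (1.3) gives
$$\frac{\partial\bar h(k)}{\partial z}=\frac z4\operatorname{Cov}(g,g^2).$$
If $g'$ is an independent copy of $g$, then $\operatorname{Cov}(g,g^2)$ is the mean of $(g-g')^2(g+g')/2$, which is at most $2\operatorname{Var}(g)$. By Stein's formula, the risk is the expectation of
$$\bar g^2z^2+2\bar h(k)-1+\frac{z^2}2\operatorname{Cov}(g,g^2)\le[\bar g^2+\operatorname{Var}(g)]z^2+2\bar h(k)-1.$$
The right-hand side equals $\sum_h\pi_k(h)u_k(h(k))$. $\square$

The next lemma passes from single coordinates to all weights.

**Lemma 2** *Let $0=k_0<k_1<\dots<k_l\le p$, $l\ge0$, and let $h^1,\dots,h^l$ be filters. Let $h$ coincide with $h^i$ on $(k_{i-1},k_i]$ and vanish after $k_l$. Then for every weight*
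$$\mathbf E\|\bar\beta-\beta\|_w^2\le r(h)+8\sum_{i=1}^lw(k_i)\log\frac1{\eta_{k_i}q_{k_i}(h^i)}+6.$$

*Proof.* We may assume that all $q_{k_i}(h^i)$ are positive. Let $f_k$ be the filter $h^i$ if $k\in(k_{i-1},k_i]$, and the zero filter if $k>k_l$. Put $D_k=-\log\pi_k(f_k)$. Then $D_{p+1}=0$, and $0\le D_k<\infty$ by backward induction. Put $b_k=-\log[\eta_kq_k(f_k)]$ if $k\in\{k_1,\dots,k_l\}$, and $b_k=-\log(1-\eta_k)$ otherwise. In both cases (1.3) gives
$$-\log\nu_k(f_k)\le D_{k+1}+b_k.$$

The quantity $u_k(f(k))+8\log[\pi_k(f)/\nu_k(f)]$ is the same for all $f$ in the support of $\nu_k$. We average it under $\pi_k$, use that relative entropy is nonnegative, and also evaluate it at $f=f_k$. This yields
$$\sum_f\pi_k(f)u_k(f(k))\le u_k(h(k))+8(D_{k+1}-D_k+b_k).\tag{3.1}$$
Since $w$ is nondecreasing,
$$\sum_{k=1}^pw(k)(D_{k+1}-D_k)=-w(1)D_1-\sum_{k=2}^p[w(k)-w(k-1)]D_k\le0.$$
Since $w\le a$,
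$$-\sum_kw(k)\log(1-\eta_k)\le\sum_k\frac{w(k)\eta_k}{1-\eta_k}\le\sum_{k\ge1}\frac1{k(k+2)}=\frac34.$$
It remains to multiply (3.1) by $w(k)$, sum over $k$, and use Lemma 1 together with $\mathbf E\sum_kw(k)u_k(h(k))=r(h)$. $\square$

We also need the standard description of the monotone oracle as an isotonic regression (cf. [3]).

**Lemma 3** *The best monotone filter $h$ takes values in $[0,1)$ and satisfies*
$$r^*=\sum_kw(k)h(k),\qquad h(k)A(k)\le r^*.\tag{3.2}$$
*If $h'$ is constant on each level set of $h$, then*
$$r(h')-r^*=\sum_kw(k)\frac{[h'(k)-h(k)]^2}{1-h(k)}.\tag{3.3}$$

*Proof.* Up to an additive constant, $r(h)=\sum w\mu(h-\theta^2/\mu)^2$. Minimize this over all nonincreasing real sequences. The value of the minimizer on a level set $I$ can be perturbed in both directions, so $\sum_Iw(\mu h-\theta^2)=0$. Hence $0\le h<1$ and $\sum_Iw\mu(1-h)=\sum_Iw$.

Substituting this in $r(h)=\sum w[(1-h)^2\mu+2h-1]$ gives the identity in (3.2), and the inequality follows by monotonicity. In the expansion of $r(h')$ around $h$ the linear term vanishes. The quadratic term $\sum w\mu(h'-h)^2$ equals the right-hand side of (3.3). $\square$

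The last lemma is used only in Theorem 4, where it removes the logarithmic cost of locating the jumps of a filter. We need the following fact [20, Theorem 2.7.5]: for any probability measure, the monotone functions with values in $[0,1]$ are covered by $\exp(C/\delta)$ brackets of $L_4$-size $\delta$, where $C$ is absolute. Chaining was used for a similar purpose in sequential regression in [12]. The additional difficulty here is that the curvature $\mu$ of the risk is unknown and unbounded.

**Lemma 4** *For every integer $n\ge1$ there is a probability distribution $Q_n$ on a countable subset of $[0,1]^n$ with the following property. Let $\theta\in\mathbb R^n$, $0<w(i)\le\bar w$, and $r(h)=\sum_{i\le n}w(i)\{[1-h(i)]^2\theta^2(i)+h^2(i)\}$. For every nonincreasing $h$ with values in $[0,\epsilon]$, $\epsilon\le1$, there is $h'$ such that*
$$r(h')+8\bar w\log\frac1{Q_n(h')}\le r(h)+C\bar w\big[(n\epsilon^2)^{1/3}+\log 2n\big],$$
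*where $C$ is an absolute constant.*

*Proof.* Take $\bar w=1$ and work with $g=1-h$. The risk becomes
$$F(g)=\sum w(\mu g^2-2g+1).$$
Since $\mu\ge1$, truncating $g$ at $1$ does not increase $F$. We assign to the elements of a dictionary lengths $\ell$ with $\sum e^{-\ell}\le1$, and obtain $Q_n$ by normalizing $e^{-\ell}$.

*Step 1.* Suppose that $\gamma\le g\le\gamma+\rho$ on an interval $J$, where $\gamma,\rho>0$, and restrict all sums to $J$. Put $N=\lceil(n\rho^2/\gamma)^{1/3}\rceil$. We construct a dictionary, depending only on $n,J,\gamma,\rho$, which contains an element $g'$ with
$$F(g')+8\ell(g')\le F(g)+C(N+\log2n).\tag{3.4}$$

For each $d\ge0$ fix a bracketing of size $\delta_d=2^{-d}/N$ for the uniform measure on $J$. Let $l_d\ge0$ be the lower end of a bracket containing $(g-\gamma)/\rho$, and put
$$g_d=\gamma+\rho\max(l_0,\dots,l_d),\qquad v_d=g_{d+1}-g_d.$$
Then $\gamma\le g_d\uparrow g$ and $\sum v_d^4\le n(\rho\delta_d)^4$. By Markov's inequality,
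$$\int_0^\infty\sqrt{\#\{v_d>s\}}\,ds\le2\sqrt n\,\rho\delta_d\le2^{1-d}\sqrt{\gamma N}.\tag{3.5}$$

Put $b_d=\Lambda(N2^d+\log2n)$. The dictionary consists, for all possible choices of the brackets, of the vectors $g_0$ and $g_d+t\mathbf 1_E$ truncated at $1$. Here $E$ is a nonempty set of the form $\{v_d>s\}$, and $t=\sqrt{\gamma b_d/|E|}$. An element of level $d$ is specified by $d$, the brackets $l_0,\dots,l_{d+1}$, and one of at most $n$ sets $E$. So it can be given a length of at most $C(N2^d+\log2n)$. Fix an absolute constant $\Lambda\ge64$ such that $8\ell\le b_d$ at level $d$.

We may assume that $F(g')+8\ell(g')>F(g)$ for every element $g'$, since otherwise (3.4) holds. Put
$$y_d=F(g_d)-F(g),\qquad y=\sup_dy_d,\qquad G_d(E)=\sum_Ew(1-\mu g_d).$$
Since $y_d\to0$, we have $0\le y<\infty$. If $G_d(E)>0$, then $\sum_Ew\mu\le|E|/\gamma$. Therefore
$$F(g)-b_d\le F(g_d+t\mathbf 1_E)=F(g_d)-2tG_d(E)+t^2\sum_Ew\mu\le F(g_d)-2tG_d(E)+b_d.$$
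Thus, whatever the sign of $G_d(E)$,
$$2G_d(E)\le(y+2b_d)\sqrt{|E|/(\gamma b_d)}.$$
By the convexity of $F$ and (3.5),
$$y_d-y_{d+1}\le2\sum wv_d(1-\mu g_d)=2\int_0^\infty G_d(\{v_d>s\})\,ds\le2^{1-d}(y+2b_d)\sqrt{N/b_d}.$$
Summing from any $d$ to infinity gives
$$y\le\frac{4y}{\sqrt\Lambda}+C\sqrt\Lambda\,(N+\log2n).$$
Hence $y_0\le y\le C(N+\log2n)$, and $g'=g_0$ satisfies (3.4).

*Step 2.* Put $j_*=\lceil\log_22n\rceil$ and split $\{1,\dots,n\}$ into intervals of three kinds.

* On $\{g\ge1/2\}$ apply Step 1 with $\gamma=1-\rho$. Here $\rho$ is the smallest of the numbers $2^{-1},\dots,2^{-j_*}$ that is at least $\min(\epsilon,1/2)$. Then $n\rho^2/\gamma\le8n\epsilon^2+1$.
* On $\{2^{-j}\le g<2^{1-j}\}$, $2\le j\le j_*$, apply Step 1 with $\gamma=\rho=2^{-j}$. Then $n\rho^2/\gamma=n2^{-j}$.
* On $\{g<2^{-j_*}\}$ take $g'=0$. This increases $F$ by at most $2\sum g\le1$.

Describing the nonempty intervals and their parameters adds a length of at most $C\log2n$ per interval. If $\epsilon\le1/2$, there is only one interval and the lemma follows from (3.4). If $\epsilon>1/2$, the total excess is at most
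$$C(n^{1/3}+\log^22n)\le C'(n\epsilon^2)^{1/3}.\qquad\square$$

### 3.2 Proof of Theorem 2

Let $k_1<\dots<k_l$ be the jumps of $h$. On $(k_{i-1},k_i]$ round the constant value of $h$ up to a multiple of $1/M_{k_i}$. The bias does not increase, and the variance increases by at most $2k_iw(k_i)/M_{k_i}\le2w(k_i)$. Since
$$8\log(4k/\eta_k)+2\le8L(k),$$
Lemma 2 gives (1.4), and hence (1.5).

For the converse, suppose that such an estimate exists. Let $\theta(1),\dots,\theta(m)$ be independent $N(0,V)$ variables, let $\theta(m+1)=x\in\{0,2\}$, and let the other coordinates vanish. The first $m$ coordinates contribute at least $A(m)V/(V+1)$ to the average risk. Therefore, as $V\to\infty$,
$$\mathbf E_{x=0}\hat\theta^2(m+1)\le0.01+o(1),\qquad\mathbf E_{x=2}[\hat\theta(m+1)-2]^2\le1.01+o(1).$$
The likelihood ratio of the two laws has second moment $e^4$. By the Cauchy–Schwarz inequality, the first bound gives $|\mathbf E_{x=2}\hat\theta(m+1)|\le0.74+o(1)$. This contradicts the second bound. $\square$

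### 3.3 Proof of Theorem 3

Write the oracle filter as $h=\sin^2\varphi$ with $0\le\varphi<\pi/2$, and let $\delta=\pi/(2N)$. Put $h'=0$ where $\varphi\le\delta$. Elsewhere put $h'=\sin^2\varphi'$ with $\varphi'=\delta\lceil\varphi/\delta\rceil$.

In the first case, $h^2/(1-h)=h\tan^2\varphi\le9\delta^2h$. In the second case $\sin\varphi'\le2\sin\varphi$, so
$$h'-h=\sin(\varphi'-\varphi)\sin(\varphi'+\varphi)\le3\delta\sin\varphi\cos\varphi,$$
and again $(h'-h)^2/(1-h)\le9\delta^2h$. By Lemma 3,
$$r(h')\le(1+9\delta^2)r^*\le(1+23/N^2)r^*.$$

At a jump $k$ of $h'$ we have $\varphi'(k)=(j+1)\delta$ for some $1\le j\le N-1$, and different jumps have different $j$. Moreover $h(k)\ge\sin^2(j\delta)\ge j^2/N^2$, so $A(k)\le N^2r^*/j^2$ by (3.2). Now (1.6) follows from (1.4).

If (1.7) holds, then $P(t)\le\kappa t+C_\kappa$ for every $\kappa>0$. Taking first $N$ large and then $\kappa$ small in (1.6) shows that $\bar\beta$ is efficient.

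For necessity we use a constrained risk argument as in [4]. If $a$ is bounded, (1.7) holds because $A(k)\ge k$. So let $a(k)\to\infty$, and let $\hat\theta$ be stable and efficient. Take $\theta$ with a single nonzero coordinate, $\theta^2(k)=\frac12\log a(k)$, and put $S=w(k)\theta^2(k)$. Then $S\to\infty$ and
$$|\mathbf E_\theta\hat\theta(k)|\le\big[\mathbf E_0\hat\theta^2(k)\big]^{1/2}e^{\theta^2(k)/2}\le\sqrt B\,a^{-1/4}(k)\to0.$$
Hence the risk is at least $(1-o(1))S$. On the other hand, the best multiple of $\chi_k$ gives $r^*\le S/[1+S/A(k)]$. Efficiency therefore forces $S/A(k)\to0$.

With $x_k=w(k)/A(k)$, this means that $x_k\log a(k)\to0$. In particular $x_k\to0$, and
$$x_k\log k\le x_k\log A(k)\le x_k\log(1/x_k)+x_k\log a(k)\to0.$$
This proves (1.7). $\square$

### 3.4 Proof of Theorem 4

In this subsection $c$ and $C$ are positive constants depending only on $K$. Put $k(t)=\max\{k:A(k)\le t\}$. Note that $w(k)=\omega(A(k))$, so regularity gives $w(k+1)\le Kw(k)$. Note also that the last term in (1.8) is at least $(R/2)^{1/3}$.

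**Upper bound.** Define $q_k$ as follows. With probability $1/2$, draw one of the constants $i/M_k$ uniformly. With probability $1/2$, draw $n$ uniformly from $\{1,\dots,k\}$, put a $Q_n$-distributed vector on $(k-n,k]$, and put zeros elsewhere. Each constant gets mass at least $1/(4k)$, because $M_k+1\le2k$.

Let $h$ be the oracle filter, $r^*\le R$ and $t\ge2R$. Replace $h$ by zero on every level set whose right end exceeds $k(t)$. On these sets $h\le R/t\le1/2$ by (3.2). So by (3.3) the risk increases by at most $2R^2/t$.

Split the remaining indices into the intervals $I_j$ on which $2^j\le A(k)<2^{j+1}$, and ignore the empty ones. Put $\omega_j=\omega(2^j)$ and $\epsilon_j=\max_{I_j}h$. On $I_j$ we have $\omega_j\le w\le K\omega_j$ and $L(k)\le C\log t$, and also $|I_j|\le2^{j+1}/\omega_j$. Applying Lemma 4 on each $I_j$, and then Lemma 2, we get
$$\mathbf E\|\bar\beta-\beta\|_w^2-r^*\le\frac{2R^2}t+C\sum_{2^j\le t}\Big[(\omega_j^22^j\epsilon_j^2)^{1/3}+\omega_j\log t\Big]+6.\tag{3.6}$$

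Let $H(x)=h(k)$ for $A(k-1)<x\le A(k)$. This function is nonincreasing, its integral is $r^*$, and $\epsilon_j=H(2^j)$. Hence $\sum_j2^j\epsilon_j\le2R$. We use $\epsilon_j\le1$ when $2^j\le2R$, and Hölder's inequality for the other $j$:
$$\sum_{2^j\le t}(\omega_j^22^j\epsilon_j^2)^{1/3}\le C[\omega^2(R)R]^{1/3}+(2R)^{2/3}\Big[\sum_{2R<2^j\le t}\frac{\omega_j^2}{2^j}\Big]^{1/3}\le C\Big[R^2\int_R^t\frac{\omega^2(x)}{x^2}dx\Big]^{1/3}.$$

If $\omega(Kx)\ge2\omega(x)$ for all $x\ge1$, then $\sum_{2^j\le t}\omega_j\le C\omega(t)$, and minimizing (3.6) over $t$ proves (i). If $\omega\le K$, take $t=2R^2$. The right-hand side of (3.6) is then at most $CR^{1/3}\le C\Psi_w(R)$.

**Lower bound.** Let $\Delta$ be the supremum in (ii). Taking $\theta=0$ shows that $\Delta\ge0$. Let $t=2^JR$, where $J\ge1$ is the smallest integer for which $\omega(t)\log t\ge R^2/t$. For large $R$ we have $t\le2R^2\le p$. Put
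$$U=\omega(t)\log t,\qquad T=\Big[R^2\int_R^t\frac{\omega^2(x)}{x^2}dx\Big]^{1/3},$$
so that $\Psi_w(R)\le2U+T$. We will prove that
$$\Delta\ge cT-CU,\tag{3.7}$$
$$\Delta\ge cU\quad\text{if }\omega(t)>R^{1/4}\text{ and }R\ge R_0(K,B).\tag{3.8}$$
If $\omega(t)>R^{1/4}$, these two bounds together give (ii). Otherwise $U\le R^{1/4}\log(2R^2)=o(T)$, and (3.7) alone suffices.

*Proof of (3.7).* We use Assouad's method with Gaussian priors. For $j=1,\dots,J$ put $x_j=2^jR$, and from now on let $\omega_j=\omega(x_j)$. The interval $\{i:x_j/2<A(i)\le x_j\}$ has $n_j$ elements, and their weights lie in $[\omega_j/K,\omega_j]$. Since $w(k(x_j)+1)\le K\omega_j$, we have $(n_j+K)\omega_j\ge x_j/2$. Put
$$\Sigma=\sum_{j=1}^J\frac{\omega_j^2}{x_j},\qquad\epsilon_j=\frac{R\,\omega_j^2}{\Sigma\,x_j^2},\qquad N_j=\big\lfloor(n_j\epsilon_j^2)^{1/3}\big\rfloor.$$
Then $\sum_j\epsilon_jx_j=R$, $\sum_j\epsilon_j\le1/2$ and $R^2\Sigma\ge T^3$. Consequently,
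$$\sum_j\omega_jN_j\ge\sum_j\Big(\frac{\omega_j^2x_j\epsilon_j^2}2\Big)^{1/3}-C\sum_j\omega_j=\Big(\frac{R^2\Sigma}2\Big)^{1/3}-C\sum_j\omega_j\ge cT-CU.\tag{3.9}$$

If $N_j\ge1$, choose in the $j$-th interval $N_j$ disjoint subintervals $b$ of length $l_b=\lfloor n_j/N_j\rfloor$, and put $\delta_b=\epsilon_j/(36N_j)$. Then
$$\frac1{2\cdot36^2}\le l_b\delta_b^2\le\frac8{36^2}.\tag{3.10}$$
Let $\tau_b$ be independent fair bits and define
$$h^\tau(i)=\sum_b\delta_b\big[\mathbf 1\{i<\min b\}+\tau_b\mathbf 1\{i\in b\}\big].$$
This filter is monotone, $h^\tau\le1/2$, and $\sum wh^\tau\le R/36$. Given $\tau$, let the $\theta(i)$ be independent centered Gaussian variables with variances $h^\tau(i)/[1-h^\tau(i)]$. Then $\mathbf E[\theta\mid Z,\tau]=h^\tau Z$, the product being taken coordinate-wise.

Let $\tilde\theta$ be the $|\cdot|_w$-projection of $\hat\theta$ onto the ellipsoid $\{|\theta|_w^2\le R\}$, and put $S=|\theta|_w^2$. If $S\le R$, then $r^*(\theta)\le R$ and the projection does not increase the loss. If $S>R$, the loss of $\tilde\theta$ is at most $4S$. Thus
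$$\mathbf E|\tilde\theta-\theta|_w^2\le\mathbf Er^*(\theta)+\Delta+4\mathbf ES\mathbf 1\{S>R\}.$$
Given $\tau$, the variable $S$ is a weighted sum of independent $\chi_1^2$ variables. Its coefficients are at most $\omega(t)$ and sum to at most $R/18$. Hence $\mathbf Ee^{S/[4\omega(t)]}\le e^{R/[36\omega(t)]}$, and
$$\mathbf ES\mathbf 1\{S>R\}\le2\mathbf E(S-R/2)_+\le8\omega(t)\,\mathbf Ee^{(S-R/2)/[4\omega(t)]}\le8\omega(t).$$
On the other hand,
$$\mathbf E|\tilde\theta-\theta|_w^2=\mathbf E|\tilde\theta-h^\tau Z|_w^2+\mathbf E|h^\tau Z-\theta|_w^2,$$
and the last term is at least $\mathbf Er^*(\theta)$ because $h^\tau$ is monotone. Therefore
$$\Delta+32\omega(t)\ge\mathbf E|\tilde\theta-h^\tau Z|_w^2.\tag{3.11}$$

Fix a block $b$. On it, $h^\tau=h_0+\tau_b\delta_b$ with a nonrandom $h_0$. The pair $(\tau_b,Z_b)$, where $Z_b=(Z(i))_{i\in b}$, is independent of the other observations. Given $\tau_b=0$ or $1$, the vector $Z_b$ has a centered Gaussian density $f_0$ or $f_1$ with covariance $(1-h_0-\tau_b\delta_b)^{-1}I$. The relative entropy of $f_0$ with respect to $f_1$ is at most $2l_b\delta_b^2$. By (3.10) and Pinsker's inequality, $\int(f_0-f_1)_+\le1/12$.

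Since $\int\|z\|^4f_0\le3(\int\|z\|^2f_0)^2$, the Cauchy–Schwarz inequality gives
$$\int\|z\|^2\min(f_0,f_1)\ge\frac12\int\|z\|^2f_0\ge\frac{l_b}2.$$
It follows that
$$\mathbf E\sum_{i\in b}[\tilde\theta(i)-h^\tau(i)Z(i)]^2\ge\frac{\delta_b^2}4\int\|z\|^2\min(f_0,f_1)\ge\frac{l_b\delta_b^2}8\ge c.$$
So the right-hand side of (3.11) is at least $c\sum_j\omega_jN_j$, and (3.9) yields (3.7).

*Proof of (3.8).* We use the random sign prior of signal detection [15]. Let $k=k(t/2)$, $A=A(k)$ and $\bar w=w(k)$, so that $\bar w\ge\omega(t)/K>R^{1/4}/K$. On $I=\{i\le k:A(i)\ge A/2\}$ the weights lie in $[\bar w/K,\bar w]$, and their sum lies in $[A/2,A]$. Thus
$$\frac A{2\bar w}\le|I|\le\frac{KA}{\bar w}.$$
Put $\ell=\frac1{16}\log(t/2)$ and define $s>0$ by $|I|\min(s,s^2)=\ell$. Let $\theta(i)=\pm\sqrt s$ with independent fair signs on $I$, and $\theta(i)=0$ elsewhere. Then $S=|\theta|_w^2$ is nonrandom and lies in $[sA/2,sA]$.

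The best multiple of $\chi_k$ gives
$$r^*\le\frac{SA}{S+A}\le A\min(s,1).$$
If $J=1$, then $r^*\le A\le R$. If $J\ge2$, then $r^*\le A\sqrt{\ell/|I|}\le\sqrt{2\bar wA\ell}\le R$ by the minimality of $J$. So all these vectors $\theta$ enter the supremum $\Delta$. Moreover,
$$S-r^*\ge\frac{S^2}{S+A}\ge\frac{A\min(s,s^2)}6\ge\frac{\bar w\ell}{6K}.\tag{3.12}$$

The likelihood ratio of the mixture with respect to $\theta=0$ is
$$\Gamma=\prod_{i\in I}e^{-s/2}\cosh[\sqrt sZ(i)],$$
and the posterior mean of $\theta(i)$, $i\in I$, is $m(i)=\sqrt s\tanh[\sqrt sZ(i)]$. A direct computation gives
$$\mathbf E_0\Gamma^2m^2(i)=s\tanh(s)\cosh^{|I|}(s)\le\min(s,s^2)e^\ell.$$
By the Cauchy–Schwarz inequality and the assumption at $\beta=0$,
$$\mathbf E\sum_iw(i)\hat\theta(i)\theta(i)=\mathbf E_0\sum_{i\in I}w(i)\hat\theta(i)\Gamma m(i)\le\sqrt{B\bar w\ell e^\ell}.$$
The average risk is therefore at least $S-2\sqrt{B\bar w\ell e^\ell}$. Together with (3.12), this gives
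$$\Delta\ge\frac{\bar w\ell}{6K}-2\sqrt{B\bar w\ell e^\ell}.$$
Since $e^\ell\le R^{1/8}$ and $\bar w>R^{1/4}/K$, the second term is at most half of the first for $R\ge R_0(K,B)$. Finally $\bar w\ell\ge cU$, which proves (3.8) and the theorem. $\square$
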